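\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\caqe}{\ensuremath{\mathsf{CAQE}^{\mathsf{core}}}\xspace}
\newcommand{\qcdcl}{\ensuremath{\mathsf{QCDCL}}\xspace}
\newcommand{\cdcl}{\ensuremath{\mathsf{CDCL}}\xspace}
\newcommand{\Res}{\ensuremath{\mathsf{Res}}\xspace}
\newcommand{\farpr}{\ensuremath{\forall\mathsf{Red{+}Res}}\xspace}
\newcommand{\Twin}{\mathtt{Twin}}
\DeclareMathOperator{\red}{red}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Sel}{Sel}
\DeclareMathOperator{\Disj}{Or}

\title{QCDCL Simulates the Core Procedure of CAQE on All False QBFs, up to the Cost of its SAT Queries}
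\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
B\"ohm and Beyersdorff showed that QCDCL simulates \caqe, the core procedure of the QBF solver CAQE, on false $\Sigma_3^b$ formulas with the XT-property, provided that propositional CDCL steps are free. We extend this to arbitrary quantifier prefixes. A \caqe refutation $\kappa$ of any QCNF with $n$ variables yields a QCDCL refutation of the unmodified formula of total size at most $n|\kappa|+n^2S$. Here $S$ is the total resolution size of the SAT queries of $\kappa$ after elimination of their selector variables. If the formula has the XT-property, which we define for all prefixes and enforce with one new variable per $\exists\forall$ alternation, then the size outside CDCL steps is at most $n|\kappa|$. After adding one new universal literal per clause, the simulation extends to Tentrup's stronger calculus \farpr.

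Three exponential separations delimit these results. The simulation fails on true formulas, it fails for \farpr without the new literals, and it fails if $S$ is measured before the selector variables are eliminated. The last separation also shows that \farpr does not simulate \caqe in the absence of NP oracles, which answers a question of B\"ohm and Beyersdorff.
\end{abstract}

\section{Introduction}

Evaluating Quantified Boolean Formulas (QBF) is the canonical PSPACE-complete problem, and several quite different algorithms are used for it in practice. Quantified conflict-driven clause learning (QCDCL)~\cite{ZM02} searches along the quantifier prefix and maintains one database of learned constraints. Clausal abstraction, implemented in CAQE~\cite{RT15} and closely related to clause selection~\cite{JM15b}, treats each quantifier block with a SAT solver and passes sets of clauses between adjacent blocks.

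Proof complexity compares such algorithms independently of their heuristics. QCDCL was formalised as a proof system in~\cite{BB23}. For clausal abstraction, Tentrup introduced the calculus \farpr~\cite{Ten17}. B\"ohm and Beyersdorff~\cite{BB26} recently defined a system \caqe that models the basic CAQE procedure without failed assumptions, and showed that \farpr can be exponentially more succinct.

Their main result~\cite[Corollary~51]{BB26} relates the two paradigms. Let $\Phi$ be a false formula with $n$ variables and prefix $\exists X\forall U\exists T$ that satisfies a syntactic condition, the XT-property. Then a \caqe refutation $\kappa$ of $\Phi$ yields a \qcdcl refutation of size at most $n|\kappa|$, if propositional CDCL steps are left uncounted. The XT-property can be enforced by preprocessing. To our knowledge, this is the strongest simulation of CAQE by QCDCL so far. It covers only three quantifier blocks, says nothing about the unmodified formula when the XT-property fails, and gives no bound on the uncounted steps.

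\paragraph{Our results.}
The simulations (a)--(c) hold for false formulas with any number of alternations.
\begin{enumerate}
\item[(a)] Every \caqe refutation $\kappa$ yields a \qcdcl refutation of the \emph{same} formula of size at most $n|\kappa|+n^2S$, with \emph{all} steps counted (Corollary~\ref{cor:main}). Here $S$ is the total size of resolution refutations of the SAT queries of $\kappa$, written without selector variables. Given these refutations, the translation runs in polynomial time.

\item[(b)] We extend the XT-property to all prefixes. For formulas with this property, the same refutation has size at most $n|\kappa|$ outside its CDCL steps, exactly as these are defined in~\cite{BB26}. One new variable per $\exists\forall$ alternation enforces the property (Corollary~\ref{cor:xt}). The $\Sigma_3^b$ case is~\cite[Corollary~51]{BB26}, with the same preprocessing and the same bounds.

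\item[(c)] If each clause receives its own new universal literal, both simulations extend to \farpr (Theorem~\ref{thm:switch}). In this calculus a recursive call may report just a subset of its clauses as the reason for falsity, which is the kind of information that failed assumptions provide.

\item[(d)] We prove three exponential lower bounds for \qcdcl with cube learning. The new literals in (c) cannot be omitted, even on $\Sigma_3^b$ formulas with the XT-property and with free CDCL steps (Theorem~\ref{thm:decoy}). \qcdcl does not simulate \caqe on true $\Pi_2^b$ formulas (Theorem~\ref{thm:true}). In (a), $S$ cannot be replaced by the size of the resolution refutations stored in $\kappa$, which may use selector variables (Theorem~\ref{thm:selectors}). The last result also shows that \farpr does not simulate \caqe without NP oracles, a question left open in~\cite[Section~4]{BB26}.
\end{enumerate}
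For unmodified formulas without the XT-property, we obtain the bound $n|\kappa|$ only under a more liberal notion of free steps (Definition~\ref{def:local}). Whether it holds there for CDCL steps remains open.

The main obstacle to (a) and (b) is that QCDCL cannot decline a propagation. A clause learned for one recursive call may fire during another and bring irrelevant outer literals into the conflict analysis. We therefore do not follow the recursion of CAQE. We first handle all calls for the innermost block, then all calls for the block before it, and so on. In this order, no outer variable has yet served as a pivot. Consequently, what is learned under one outer assignment applies to every assignment that leaves the same clauses unsatisfied.

\paragraph{Relation to earlier work.}
The proof in~\cite{BB26} passes through decision lists, whose size bound has the number of alternations in the exponent. We translate the refutation directly. We do reuse their observation that learned clauses retain the outer literals of their ancestors, which Lemma~\ref{lem:clean} extends to all blocks. Within one existential block we use the absorption technique of Pipatsrisawat and Darwiche~\cite{PD11} and Atserias, Fichte and Thurley~\cite{AFT11}. A related argument appears in~\cite{BB23} for QCDCL with modified decision and propagation rules. Our simulations use the standard rules.

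\paragraph{Organisation.}
Section~\ref{sec:prelim} recalls the proof systems, and Section~\ref{sec:graphs} gives a common format for CAQE-style refutations. Section~\ref{sec:live} analyses propagation and learning. Results (a) and (b) are proved in Sections~\ref{sec:sim} and~\ref{sec:xt}. Section~\ref{sec:farpr} treats \farpr, Section~\ref{sec:limits} contains the remaining lower bounds, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Clauses are sets of literals. An \emph{assignment} is a consistent set of literals, and $\langle V\rangle$ denotes the set of total assignments of the variables $V$. For a non-tautological clause $A$, the assignment $\neg A$ consists of the negations of its literals. The clause $\neg\lambda$ for an assignment $\lambda$ is defined in the same way. We write $C|_V$ for the subclause of $C$ over $V$. If $\sigma$ does not satisfy $C$, then $C|_\sigma$ is $C$ without the literals falsified by $\sigma$. Restricting a CNF also deletes its satisfied clauses.

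Throughout, $\Phi=Q_1V_1\ldots Q_dV_d\cdot C_1\wedge\ldots\wedge C_k$ is a QCNF with non-empty alternating blocks, non-tautological clauses and $Q_d=\exists$. It has $n$ variables, and $m$ of its universal blocks follow an existential block. Literals over $V_i$ have \emph{level} $i$. The \emph{reduction} $\red(C)$ deletes each universal literal of $C$ that has no existential literal of $C$ to its right in the prefix. For an assignment $\gamma$ and $J\subseteq[k]:=\{1,\ldots,k\}$ we put
\[
P(\gamma):=\{r\in[k]:\gamma\text{ does not satisfy }C_r\},\qquad
A_i(J):=\bigvee_{r\in J}C_r|_{V_i}.
\]

The size of a resolution (\Res) refutation is its number of clauses. We use the standard facts that the size does not grow when we apply a restriction, identify variables, discard tautologies, or replace axioms by subclauses, and that these transformations are efficient.

\paragraph{The system \caqe.}
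We restate the definition from~\cite{BB26} in terms of index sets. A \emph{slice} of level $i$ for $J\subseteq[k]$ records a call on the clauses $C_r$, $r\in J$, with their literals of level below $i$ removed. There are three kinds of \emph{refutation slices}.
\begin{itemize}
\item For $i=d$, the slice stores a \Res refutation of $\{C_r|_{V_d}:r\in J\}$. Its size is $1$.
\item For $i<d$ and $Q_i=\exists$, it lists $\alpha_1,\ldots,\alpha_g\in\langle V_i\rangle$ and sets $J_h$ with $J\cap P(\alpha_h)\subseteq J_h\subseteq J$ and $J_a\not\subseteq J_h$ for $a<h$. It refers to a refutation slice of level $i+1$ for each $J_h$, and it stores a \Res refutation of the \emph{abstraction}
\begin{equation}\label{eq:abs}
\bigwedge_{r\in J}\bigl(C_r|_{V_i}\vee b_r\bigr)\wedge\bigwedge_{h=1}^g\ \bigvee_{r\in J_h}\bar b_r ,
\end{equation}
where the $b_r$ are new \emph{selector variables}. Its size is $g$.
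\item For $Q_i=\forall$, it lists $\alpha_1,\ldots,\alpha_g\in\langle V_i\rangle$ and refers to a refutation slice of level $i+1$ for $J\cap P(\alpha_g)$. Its size is $g$. The earlier $\alpha_h$ are unsuccessful attempts, which lead to verification slices and will play no role.
\end{itemize}
A \caqe refutation $\kappa$ is a sequence of slices, each referring to earlier ones, that ends with a refutation slice of level $1$ for $[k]$. Its size $|\kappa|$ is the sum of the slice sizes. It need not be tree-like, that is, several slices may refer to the same slice.

The \emph{query} of an existential refutation slice of level $i<d$ is the CNF $\{A_i(J_1),\ldots,A_i(J_g)\}$. It results from \eqref{eq:abs} by eliminating the selector variables. For level $d$ the query is $\{C_r|_{V_d}:r\in J\}$.

\paragraph{The system \farpr.}
The lines of this calculus~\cite{Ten17} have the form $J^i$ with $J\subseteq[k]$ and $0\le i\le d$. The axioms are $\{r\}^d$. If $Q_i=\exists$, then $J_1^i,\ldots,J_g^i$ and a \Res refutation of $\{A_i(J_1),\ldots,A_i(J_g)\}$ yield $(J_1\cup\ldots\cup J_g)^{i-1}$. If $Q_i=\forall$ and $A_i(J)$ is not tautological, then $J^i$ yields $J^{i-1}$. A refutation derives some $J^0$. Its size counts the lines and the \Res refutations. In the version with an NP oracle only the lines are counted.

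\paragraph{The system \qcdcl.}
We use the system of~\cite[Section~8]{BB26}. Let $\Gamma$ consist of the matrix and the clauses learned so far. A clause $C\in\Gamma$ that is not satisfied by $\sigma$ is \emph{conflicting} under $\sigma$ if $\red(C|_\sigma)$ is empty. It \emph{forces} the existential literal $p$ if $\red(C|_\sigma)=(p)$. We call $\sigma$ \emph{stable} if no clause is conflicting or forces a literal.

A \emph{trail} is an ordered assignment that grows as follows. If some clause is conflicting, the trail ends in a conflict. Otherwise, if some literal is forced, one such literal is \emph{propagated}, and a clause forcing it becomes its \emph{antecedent}. If the trail is stable, we \emph{decide} a literal from the leftmost block that is not fully assigned.

After a conflict, we resolve the conflicting clause with the antecedents in reverse trail order, skipping those whose pivot is absent. We may stop at any point and learn the reduced result. This is a long-distance Q-resolution derivation~\cite{BB23}, so learned clauses may contain both literals of a universal variable. Our arguments do not depend on whether intermediate clauses are also reduced. The next trail continues from an initial segment of the previous one. If this segment is empty, we speak of a \emph{restart}.

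From a total trail that satisfies $\Gamma$, one may learn the existential reduction of any subcube that satisfies $\Gamma$. Cubes propagate universal literals and are resolved dually to clauses. A \emph{refutation} ends by learning the empty clause, and a \emph{verification} by learning the empty cube. The size $|\iota|$ of a proof $\iota$ is the total length of its trails. Our upper bounds learn no cubes, and our lower bounds allow them.

\begin{definition}[\cdcl steps, \cite{BB26}]
A trail of a \qcdcl refutation $\iota$, with current clause set $\Gamma$, is a \emph{\cdcl step} if it has an initial segment $\tau$ such that, for some existential block $Y$:
\begin{enumerate}
\item[(C1)] $\tau$ assigns all variables left of $Y$;
\item[(C2)] the clauses of $\red(\Gamma|_\tau)$ that lie over $Y$ are jointly unsatisfiable;
\item[(C3)] after $\tau$, the trail assigns only variables of $Y$;
\item[(C4)] learning uses only antecedents of literals after $\tau$, and the next trail, if any, begins with $\tau$.
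\end{enumerate}
The total length of the \cdcl steps is denoted by $|\iota|_{\cdcl}$.
\end{definition}

\section{From CAQE proofs to selection graphs}\label{sec:graphs}

We first strip a refutation down to the data needed for the simulation. In the resulting format, \caqe and \farpr differ only in whether clauses may be dropped without being satisfied.

\begin{definition}[selection graphs]
A \emph{selection graph} for $\Phi$ is a directed graph in which every node is reachable from a root. Each node $v$ has a level in $\{1,\ldots,d\}$ and a set $J_v\subseteq[k]$, and the root has level $1$. We require the following for a node $v$ of level $i$.
\begin{enumerate}
\item Each edge from $v$ leads to a node $v'$ of level $i+1$ and has a label $\alpha\in\langle V_i\rangle$ with $J_{v'}\subseteq J_v\cap P(\alpha)$.
\item If $Q_i=\forall$, then $v$ has exactly one outgoing edge.
\item If $Q_i=\exists$, then the \emph{query} $F_v$ is unsatisfiable. Here $F_v:=\{A_i(J_{v'}):v'\text{ a successor of }v\}$ for $i<d$, and $F_v:=\{C_r|_{V_d}:r\in J_v\}$ for $i=d$.
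\end{enumerate}
The graph is \emph{exact} if the root has the set $[k]$ and $J_{v'}=J_v\cap P(\alpha)$ holds on every edge.
\end{definition}

\begin{lemma}\label{lem:graph}
A \caqe refutation $\kappa$ yields an exact selection graph with at most $|\kappa|$ nodes. A \farpr refutation with $N$ lines yields a selection graph with at most $N$ nodes. Refutations of the queries of $\kappa$, respectively the \Res refutations in the \farpr proof, yield refutations of the queries of the graph of no larger total size. All translations run in polynomial time.
\end{lemma}
\begin{proof}
Take the refutation slices of $\kappa$ as nodes. A universal slice gets one edge, labelled $\alpha_g$. Now consider an existential slice of level $i<d$ and any $\alpha\in\langle V_i\rangle$. Setting $b_r=1$ exactly for $r\in J\cap P(\alpha)$ satisfies the first part of \eqref{eq:abs}. As \eqref{eq:abs} is unsatisfiable, there is an $a$ with
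\begin{equation}\label{eq:cover}
J_a\subseteq J\cap P(\alpha).
\end{equation}
Thus $\alpha$ falsifies $A_i(J_a)$, and the query of the slice is unsatisfiable. We keep an edge with label $\alpha_h$ only if $J_h$ is inclusion-minimal among $J_1,\ldots,J_g$. This removes only subsumed clauses from the query. For such an $h$, \eqref{eq:cover} gives $J_a\subseteq J\cap P(\alpha_h)\subseteq J_h$, and minimality forces equality.

For \farpr, each derived line $J^{i-1}$ becomes a node of level $i$ with the set $J$. If $i<d$, its successors are the premises $J_h^i$ for which $A_i(J_h)$ is not tautological. We label the edge with an assignment falsifying $A_i(J_h)$. The premise of a universal step is always kept, and an existential step loses only tautologies.

In both cases we finally delete the nodes that are unreachable from the root.
\end{proof}

As a first application, we remove the bound on the alternations from~\cite[Corollary~39]{BB26}. The proof is Tentrup's translation into Q-resolution~\cite{Ten17}, carried out with oracle steps. In Q-resolution with an NP oracle one may, besides reducing, infer a non-tautological clause $K$ from earlier clauses whose existential parts entail that of $K$ and whose universal literals all occur in $K$.

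\begin{proposition}
If $\Phi$ has a selection graph with $N$ nodes, then it has a refutation with at most $N+k$ lines in Q-resolution with an NP oracle.
\end{proposition}
\begin{proof}
For $v$ of level $i$ let $K_v:=A_1(J_v)\vee\ldots\vee A_{i-1}(J_v)$. The labels on a path to $v$ falsify $K_v$, so it is not tautological. We derive a subclause of each $K_v$ in one step, in order of decreasing level. If $v$ is universal, we reduce the clause of its successor. If $v$ is existential, then the successors, or the axioms when $i=d$, provide a subclause of $K_v\vee A$ for each $A\in F_v$. Since $F_v$ is unsatisfiable, the oracle rule gives $K_v$. At the root, $K_v$ is empty.
\end{proof}

\section{Live and dead assignments}\label{sec:live}

In general we cannot make \qcdcl learn the clauses $K_v$. We will only arrange that propagation refutes the assignments that lead to $v$. In this section no cubes are present, and all notions refer to the current clause set $\Gamma$.

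\begin{definition}[live and dead]
A \emph{stable extension} of $\gamma$ is a stable assignment obtained from $\gamma$ by adding zero or more existential literals. We call $\gamma$ \emph{live} if it has a stable extension, and \emph{dead} otherwise.
\end{definition}

Learning a clause never creates a stable assignment. Hence a dead assignment remains dead for the rest of the run. It also remains dead when existential literals are added to it.

\begin{lemma}\label{lem:prop}
Let $\sigma$ be stable and let $\tau\subseteq\sigma$ contain all universal literals of $\sigma$. Then no clause is conflicting under $\tau$, and every literal forced under $\tau$ belongs to $\sigma$.
\end{lemma}
\begin{proof}
If $C$ is conflicting under $\tau$, then $\tau$ falsifies all its existential literals. So $\sigma$ assigns no further variable of $C$, and $C$ is conflicting under $\sigma$. If $C$ forces $p$ under $\tau$, then the only further variable of $C$ that $\sigma$ can assign is that of $p$. Unless $p\in\sigma$, the clause $C$ is then conflicting or forces $p$ under $\sigma$.
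\end{proof}

Thus propagation from a live assignment $\gamma$, in any order, ends in its least stable extension, which we denote by $\cl(\gamma)$. Propagation from a dead assignment ends in a conflict. In particular, liveness can be tested in polynomial time.

\begin{example}
Adding a universal literal can revive a dead assignment. For $\exists x\forall u\exists t\cdot(x\vee u\vee t)\wedge(\bar t)$, the assignment $\{\bar x\}$ is dead, whereas $\{\bar x,u\}$ is live. Still, no trail reaches $\{\bar x,u\}$, since $\bar t$ and $x$ are propagated at once.
\end{example}

To guarantee that an assignment can be reached, we must therefore also look at its earlier parts. Fix a linear order of the variables that refines the prefix.

\begin{definition}[plays]
A \emph{play} is an assignment of an initial segment of this order that contains each existential block either completely or not at all. It has \emph{depth} $j$ if it assigns exactly $V_1\cup\ldots\cup V_j$. A play $\gamma$ is \emph{open} if all plays $\gamma'\subseteq\gamma$, including $\emptyset$ and $\gamma$, are live.
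\end{definition}

\begin{lemma}\label{lem:walk}
Let $\gamma$ be an open play. After a restart, \qcdcl can build a trail without conflict that passes through $\cl(\gamma')$ for every play $\gamma'\subseteq\gamma$ and arrives at $\cl(\gamma)$.
\end{lemma}
\begin{proof}
Propagation produces $\cl(\emptyset)$. Suppose the trail is $\cl(\gamma')$, let $\gamma''\subseteq\gamma$ be the next play, and put $\sigma:=\cl(\gamma'')$.

If $\gamma''$ adds an existential block, then $\sigma$ is a stable extension of $\gamma'$, so it contains the trail. We decide the unassigned variables of the block according to $\gamma''$, propagating after each decision.

Otherwise $\gamma''=\gamma'\cup\{u\}$ for a universal literal $u$. Consider a sequence of propagations leading from $\gamma'$ to $\cl(\gamma')$. Each propagated literal lies right of $u$. Its antecedent therefore does not mention the variable of $u$, which is unassigned and could not be reduced. So the same propagations are possible from $\gamma''$, and $\cl(\gamma')\subseteq\sigma$. We decide $u$ and propagate.

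In both cases Lemma~\ref{lem:prop} shows that the trail stays inside $\sigma$ and meets no conflict. It arrives at a stable extension of $\gamma''$, which must be $\sigma$.
\end{proof}

Let $\tau$ be an initial segment of a trail that ends in a conflict. To \emph{learn back to $\tau$} means to stop the conflict analysis once all literals after $\tau$ have been processed.

\begin{lemma}\label{lem:learn}
Let $L$ be learned back to $\tau$. Then $\tau$ satisfies neither $L$ nor any clause used in this analysis. Each existential literal of $L$ is false under $\tau$ or is the negation of a decision made after $\tau$.
\end{lemma}
\begin{proof}
Each clause used was conflicting or forcing under an extension of $\tau$. So $\tau$ satisfies none of them, and $L$ is contained in their union. All existential literals of the conflicting clause are false on the trail. Resolving with an antecedent replaces one of them by existential literals falsified earlier. Hence no negation of a literal propagated after $\tau$ survives.
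\end{proof}

For $L\in\Gamma$ let $R(L)$ be the set of indices of the original clauses in its derivation, so that $L\subseteq\bigcup_{r\in R(L)}C_r$. We call $\Gamma$ \emph{$i$-clean} if all pivots used so far have level greater than $i$. The next lemma says that such a clause set sees the outer blocks as CAQE does, namely through the set of unsatisfied clauses.

\begin{lemma}\label{lem:clean}
Let $\Gamma$ be $i$-clean and let $\gamma$ be a live play of depth $j\le i$.
\begin{enumerate}
\item[(a)] A clause $L\in\Gamma$ is not satisfied by $\gamma$ if and only if $R(L)\subseteq P(\gamma)$.
\item[(b)] Let $j=i-1$, $Q_i=\exists$, $\alpha\in\langle V_i\rangle$ and $A:=A_i(P(\gamma\cup\alpha))$. If $\gamma\cup\alpha$ is dead, then $\gamma\cup\neg A$ is dead.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose $\gamma$ does not satisfy $L$, and let $r\in R(L)$. We claim that $L$ contains all literals of $C_r$ of level at most $j$, and all its existential literals of level at most $i$.

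The existential literals in question are never pivots, so they survive. As $\gamma$ is live, $L$ is not conflicting under $\gamma$ and thus has an existential literal of level greater than $j$. Suppose a universal literal of level at most $j$ was reduced from a clause $D$ in the derivation of $L$. Then $D$ has no existential literal of level greater than $j$, and hence no possible pivot. No resolution step can follow, so $L\subseteq D$, which is a contradiction. This proves the claim.

The claim gives the forward direction of (a). The converse follows from $L\subseteq\bigcup_{r\in R(L)}C_r$.

For (b), note that $\neg A\subseteq\alpha$. Suppose that $\sigma$ is a stable extension of $\gamma\cup\neg A$, and obtain $\sigma'$ by replacing its $V_i$-part with $\alpha$. Let $L$ be any clause not satisfied by $\sigma'$. By the claim, $R(L)\subseteq P(\gamma\cup\alpha)$, and therefore $L|_{V_i}\subseteq A$. So $\sigma$ and $\sigma'$ agree on all variables of $L$, and $L$ is neither conflicting nor forcing under $\sigma'$. Thus $\sigma'$ is a stable extension of $\gamma\cup\alpha$, a contradiction.
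\end{proof}

\section{CAQE vs QCDCL: a simulation for arbitrary prefixes}\label{sec:sim}

Most trails of our refutation are built while the search is confined to one existential block. We name them now, and show in the next section that they are \cdcl steps when the XT-property holds.

\begin{definition}[local steps]\label{def:local}
A trail is a \emph{local step} if it has an initial segment $\tau$ that satisfies (C1) and (C4) for some existential block $Y$, and moreover
\begin{enumerate}
\item[(L)] $\tau$ assigns no universal variable right of $Y$, and no stable extension of $\tau$ assigns all of $Y$.
\end{enumerate}
\end{definition}

Like (C2), condition (L) can be checked by one call to an NP oracle. In the absence of cubes, it implies that the trail makes no decision right of $Y$. Indeed, the first such decision would be universal, hence after $\tau$, and would be made at a stable extension of $\tau$ that assigns all of $Y$. Unlike (C3), it permits propagations right of $Y$.

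\begin{theorem}\label{thm:sim}
Suppose we are given an exact selection graph for $\Phi$ with $N$ nodes, and \Res refutations $\rho_v$ of its queries of total size $S$. Then we can construct in polynomial time a \qcdcl refutation of $\Phi$ without cube learning that has at most $N+nS$ trails. At most $N$ of them are not local steps.
\end{theorem}
\begin{proof}
A \emph{position} of a node $v$ is the union of the labels on a path from the root to $v$. If $v$ has level $i$, then each position $\gamma$ of $v$ is a play of depth $i-1$, and exactness gives $P(\gamma)=J_v$.

The construction runs through stages $i=d,d-1,\ldots,1$ and stops early if the empty clause is learned. At the start of stage $i$ the following invariant holds.
\begin{quote}
$(\ast)$\quad $\Gamma$ is $i$-clean, and no node of level $i+1$ has an open position.
\end{quote}
This is trivial for $i=d$. As long as some node $v$ of level $i$ has an open position $\gamma$, we perform a \emph{round} for $v$, which will make $\gamma$ dead. The round begins with a restart and builds $\tau:=\cl(\gamma)$ by Lemma~\ref{lem:walk}. We keep this $\tau$ fixed during the round. Since learning creates no stable assignments, every stable extension of $\gamma$ contains $\tau$ at all later times.

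All trails of the round begin with $\tau$ and learn back to $\tau$. Their pivots have level at least $i$, so $\Gamma$ is $(i-1)$-clean throughout the stage. Hence $(\ast)$ holds for $i-1$ when the stage ends.

\medskip\noindent\emph{Universal rounds.}
Let $\alpha$ label the edge leaving $v$. By $(\ast)$, the play $\gamma\cup\alpha$ is not open. Let $\gamma'\cup\{u\}$ be the shortest dead play contained in it, where $u$ is its last literal. Then $\gamma'$ is open and contains $\gamma$. By Lemma~\ref{lem:walk} we can continue from $\tau$ to $\cl(\gamma')$. We decide $u$, and propagation leads to a conflict.

All decisions after $\tau$ are universal. By Lemma~\ref{lem:learn}, the clause learned back to $\tau$ is therefore conflicting under $\tau$. By Lemma~\ref{lem:prop}, no stable extension of $\gamma$ can now contain $\tau$. So $\gamma$ is dead after this single trail.

\medskip\noindent\emph{Existential rounds.}
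We first show that
\begin{equation}\label{eq:axioms}
\gamma\cup\neg A\text{ is dead for every }A\in F_v.
\end{equation}
For $i=d$ this assignment falsifies an original clause. For $i<d$ let $A=A_i(J_{v'})$, where the edge to $v'$ has label $\alpha$. At the start of the stage, $\gamma$ was open and $\gamma\cup\alpha$ was not, so $\gamma\cup\alpha$ was dead. At that time $\Gamma$ was $i$-clean. Since $P(\gamma\cup\alpha)=J_{v'}$, Lemma~\ref{lem:clean}(b) shows that $\gamma\cup\neg A$ was dead then, and so it still is.

Say that a clause $A$ over $V_i$ is \emph{absorbed at} $\ell\in A$ if every stable extension of $\gamma\cup\neg(A\setminus\{\ell\})$ contains $\ell$. This property persists under learning. We may assume that $\rho_v$ contains no tautologies. We go through its clauses in order and absorb each at all of its literals.

When we reach $A$, the assignment $\gamma\cup\neg A$ is dead. For an axiom this is \eqref{eq:axioms}. If $A$ is the resolvent on $y$ of two absorbed clauses, then a stable extension of $\gamma\cup\neg A$ would contain both $y$ and $\bar y$.

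Suppose $A$ is not yet absorbed at $\ell$. Choose a stable extension $\sigma$ of $\gamma\cup\neg(A\setminus\{\ell\})$ with $\ell\notin\sigma$. Then $\tau\subseteq\sigma$. Also $\bar\ell\notin\sigma$, because $\gamma\cup\neg A$ is dead. Starting from $\tau$, we propagate and then decide the unassigned literals of $\neg(A\setminus\{\ell\})$ one by one, propagating after each. These decisions are allowed, since all blocks left of $V_i$ are assigned. By Lemma~\ref{lem:prop}, the trail stays inside $\sigma$ and has no conflict. So $\ell$ is still unassigned, and we decide $\bar\ell$. The trail now extends $\gamma\cup\neg A$ by existential literals, so propagation reaches a conflict.

Let $L$ be the clause learned back to $\tau$. By Lemma~\ref{lem:learn}, its existential literals lie in $A$ or are false under $\tau$, and its universal literals left of $V_i$ are false under $\gamma$. Consider any extension of $\tau\cup\neg(A\setminus\{\ell\})$ by existential literals that does not contain $\ell$. It leaves the universal literals right of $V_i$ unassigned, so $L$ is conflicting or forces $\ell$ under it. Hence $A$ is now absorbed at $\ell$.

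When we reach the empty clause of $\rho_v$, the play $\gamma$ is dead. The round has at most $n|\rho_v|$ trails. They satisfy (C1) with $Y=V_i$. They satisfy (L) by \eqref{eq:axioms}, because every assignment of $V_i$ falsifies a clause of $F_v$. All except possibly the last satisfy (C4), and are thus local steps.

\medskip\noindent\emph{Each node has at most one round.}
At the end of a round, every clause $L$ not satisfied by $\gamma$ has $R(L)\subseteq J_v$. For the clauses present at the start of the round this is Lemma~\ref{lem:clean}(a), applied while $\gamma$ was live. For the new clauses it follows by induction from Lemma~\ref{lem:learn}, as they are derived from clauses not satisfied by $\gamma$.

Let $\gamma'$ be any other position of $v$. Since $P(\gamma')=J_v$, it satisfies none of these clauses, and so $\Gamma|_\gamma\subseteq\Gamma|_{\gamma'}$. If $\gamma'\cup\eta$ were a stable extension of $\gamma'$, with $\eta$ over the blocks $V_i,\ldots,V_d$, then $\gamma\cup\eta$ would be a stable extension of $\gamma$. Hence all positions of $v$ are dead.

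\medskip\noindent\emph{The empty clause.}
After stage $1$ the empty assignment is dead. One final trail without decisions reaches a conflict, and resolving all propagated literals gives the empty clause.

So far we have at most one non-local trail per round, plus the final trail. This is at most $N$ if the root has no round. If it has one, then its segment $\tau$ contains no decisions, and we save a trail as follows. For an existential root, we begin the final trail with $\tau$, which makes the last trail of the round local. For a universal root, we continue the conflict analysis of its round through $\tau$ and learn the empty clause at once. The local steps of the existential rounds add at most $nS$ trails.

\medskip\noindent\emph{Running time.}
Liveness and absorption are tested by propagation. To find open positions during stage $i$, we traverse the levels $1,\ldots,i$ and keep one open position for each node that has any. This loses nothing. By Lemma~\ref{lem:clean}(a), two open positions of the same node give the same restriction of $\Gamma$, and hence have the same open continuations.
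\end{proof}

Each trail has length at most $n$, so Lemma~\ref{lem:graph} gives our first main result.

\begin{corollary}\label{cor:main}
Let $\kappa$ be a \caqe refutation of an arbitrary QCNF $\Phi$, and suppose the queries of $\kappa$ have \Res refutations of total size $S$. Then $\Phi$ has a \qcdcl refutation $\iota$ with
\[
|\iota|\le n|\kappa|+n^2S
\]
in which all but at most $|\kappa|$ trails are local steps. It is computable in polynomial time from $\kappa$ and the refutations of the queries.
\end{corollary}

\section{Discounting CDCL steps via the XT-property}\label{sec:xt}

The XT-property~\cite{BB23,BBgauge} prevents propagation from running ahead of the decisions in $\Sigma_3^b$ formulas. We impose it on each existential block after the first. A \emph{$V$-clause} is a non-empty clause all of whose variables lie in $V$.

\begin{definition}[XT-property]
A QCNF has the \emph{XT-property} if the following holds for every existential block $V_j$ other than the first existential block. Each clause with a literal over $V_j$ either has a literal over $V_{j-1}$ or is a $V_j$-clause with at least two literals, and no two $V_j$-clauses are resolvable.
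\end{definition}

For the prefix $\exists X\forall U\exists T$ this is equivalent to the usual definition.

\begin{lemma}\label{lem:xt}
Let $\Phi$ have the XT-property.
\begin{enumerate}
\item[(a)] Let $Y$ be an existential block and let $\sigma$ assign no variable right of $Y$. Then an original or learned clause with an existential literal right of $Y$ is neither conflicting nor forcing under $\sigma$.
\item[(b)] In a refutation of $\Phi$ without cube learning, every local step is a \cdcl step.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $V_j$ be an existential block right of $Y$. We show by induction that each derived clause with a $V_j$-literal has a $V_{j-1}$-literal or is an original $V_j$-clause. Reduction preserves this. A resolvent inherits all $V_{j-1}$-literals of its premises, as they are universal. Suppose it has a $V_j$-literal but no $V_{j-1}$-literal. Then one premise is an original $V_j$-clause. So the pivot lies in $V_j$, and the other premise is also an original $V_j$-clause, contrary to the XT-property. Consequently, a clause as in (a) is satisfied by $\sigma$ or keeps at least two literals after restriction and reduction.

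For (b), consider a local step with segment $\tau$ and block $Y$. It makes no decision right of $Y$, so by (a) it propagates nothing right of $Y$ either. This gives (C3). Suppose (C2) fails. Then we can complete $\tau$ on $Y$ to an assignment $\sigma$ that satisfies all clauses of $\red(\Gamma|_\tau)$ over $Y$. Thus $\sigma$ satisfies every clause without existential literals right of $Y$. By (a) it is stable, which contradicts (L).
\end{proof}

We enforce the property by applying the preprocessing of~\cite{BB26} at every alternation. For each of the $m$ universal blocks $V_j$ that follow an existential block, add a new variable $w_j$ to $V_j$ and the literal $w_j$ to every clause. The resulting formula $\Phi^{\mathrm{xt}}$ has the XT-property. It has the same truth value as $\Phi$, since the universal player loses nothing by setting each $w_j$ to $0$. Adding $\bar w_j$ to the labels over $V_j$ turns a selection graph for $\Phi$ into one for $\Phi^{\mathrm{xt}}$, and this preserves the queries and exactness. Theorem~\ref{thm:sim} and Lemmas~\ref{lem:graph} and~\ref{lem:xt} now give our second main result.

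\begin{corollary}\label{cor:xt}
Let $\kappa$ be a \caqe refutation of a QCNF $\Phi$ with an arbitrary prefix. If $\Phi$ has the XT-property, then it has a \qcdcl refutation $\iota$ with
\[
|\iota|-|\iota|_{\cdcl}\le n|\kappa|.
\]
In any case, $\Phi^{\mathrm{xt}}$ has a \qcdcl refutation $\iota$ with $|\iota|-|\iota|_{\cdcl}\le(n+m)|\kappa|$.
\end{corollary}

\section{\farpr vs QCDCL}\label{sec:farpr}

A selection graph that is not exact may ignore clauses that are still unsatisfied. We give \qcdcl the same ability by a universal analogue of the assumption literals of incremental SAT solving~\cite{ES03}. With new \emph{switch variables} $a_1,\ldots,a_k$, put
\[
\Phi^{\mathrm{sw}}:=\forall a_1,\ldots,a_k\ Q_1V_1\ldots Q_dV_d\cdot\bigwedge_{r=1}^k(a_r\vee C_r).
\]
This formula has the same truth value as $\Phi$ and does not depend on any proof.

\begin{theorem}\label{thm:switch}
Suppose $\Phi$ has a \farpr refutation with $N$ lines whose \Res refutations have total size $S$. From it we can compute in polynomial time a \qcdcl refutation of $\Phi^{\mathrm{sw}}$ of size at most $(n+k)(N+1+nS)$. Moreover, $(\Phi^{\mathrm{xt}})^{\mathrm{sw}}$ has a \qcdcl refutation $\iota$ with $|\iota|-|\iota|_{\cdcl}\le(n+m+k)(N+1)$.
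\end{theorem}
\begin{proof}
Take the selection graph from Lemma~\ref{lem:graph}. We treat the switches as a separate first block. If $Q_1=\forall$, this splits a universal block in two, which affects no argument in Sections~\ref{sec:live} and~\ref{sec:sim}. For $J\subseteq[k]$ let $s_J$ set $a_r=0$ for $r\in J$ and $a_r=1$ otherwise.

The positions of a node $v$ are now the plays $s_{J_v}\cup\delta$, where $\delta$ is the union of the labels on a path from the root to $v$. As $\delta$ satisfies no $C_r$ with $r\in J_v$, we again have $P(\gamma)=J_v$ for each position $\gamma$, now with respect to $\Phi^{\mathrm{sw}}$. We also add a new universal root with position $\emptyset$. Its edge leads to the old root and has the position of the old root as its label.

We run the construction of Theorem~\ref{thm:sim}. The only difference is that, for an old edge from $v$ to $v'$ with label $\alpha$ and a position $\gamma=s_{J_v}\cup\delta$, the play $\gamma\cup\alpha$ need not be a position of $v'$. That fact was used at the beginning of each type of round and in the search for open positions.

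The switches occur only positively in $\Gamma$. So changing a switch from $0$ to $1$ preserves stability, and hence liveness and openness. Let $\gamma$ be open at the start of its stage, and put $\gamma^-:=s_{J_{v'}}\cup\delta$. Since $J_{v'}\subseteq J_v$, the play $\gamma^-$ is open as well. The play $\gamma^-\cup\alpha$ is a position of $v'$, so by $(\ast)$ it is not open.
\begin{itemize}
\item If $v$ is universal, it follows that $\gamma\cup\alpha$ is not open, which is all the round needs.
\item If $v$ is existential with block $V_i$, then $\gamma^-\cup\alpha$ is dead. By Lemma~\ref{lem:clean}(b), so is $\gamma^-\cup\neg A_i(J_{v'})$. Hence $\gamma\cup\neg A_i(J_{v'})$ is dead, which is \eqref{eq:axioms}.
\end{itemize}
To find an open position of $v$, we fix the switches to $s_{J_v}$ and search level by level through the ancestors of $v$. Every play reaching such a node leaves exactly the clauses in $J_v$ unsatisfied. So one open representative per node again suffices by Lemma~\ref{lem:clean}(a).

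The existential blocks are unchanged, so we obtain at most $N+1+nS$ trails, of which at most $N+1$ are not local. This gives the first bound. The second follows by applying the construction to $\Phi^{\mathrm{xt}}$ and using Lemma~\ref{lem:xt}(b), since $(\Phi^{\mathrm{xt}})^{\mathrm{sw}}$ has the XT-property.
\end{proof}

We next show that the switches cannot be omitted. As in the trapdoor formulas of~\cite{BB23}, forced propagations will keep \qcdcl away from a small contradiction. Here, however, the hardness survives when \cdcl steps are free. As in~\cite{BPB24}, we disable cube learning by making the matrix unsatisfiable.

\begin{definition}\label{def:twin}
Let $\psi$ be a CNF over disjoint variable sets $X$ and $T$. Assume that every clause has a $T$-literal and that unit propagation refutes $\psi|_\xi$ for every $\xi\in\langle X\rangle$. With a copy $\psi'$ of $\psi$ over new variables $X'$ and $T'$, put
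\[
\Twin(\psi):=\exists X,X'\ \forall u\ \exists T,T'\cdot\bigwedge_{C\in\psi}(u\vee C)\wedge\bigwedge_{C\in\psi'}(\bar u\vee C).
\]
\end{definition}

This is a false $\Sigma_3^b$ formula with the XT-property.

\begin{lemma}\label{lem:twin}
A \qcdcl refutation $\iota$ of $\Twin(\psi)$ never decides a variable of $T\cup T'$. Up to exchanging the two copies, there is a CNF $\mathcal E$ over $X$ with a \Res refutation of size at most $|\iota|$ such that every $E\in\mathcal E$ has the following properties.
\begin{enumerate}
\item[(a)] $E$ is falsified by a trail of $\iota$ that assigns $u$.
\item[(b)] $E=\bigvee_{C\in\chi}C|_X$ for some $\chi\subseteq\psi$ such that $\{C|_T:C\in\chi\}$ is unsatisfiable and each $u\vee C$ with $C\in\chi$ is used in a conflict analysis.
\end{enumerate}
\end{lemma}
\begin{proof}
Call the variables of $X\cup X'$ outer and those of $T\cup T'$ inner. The matrix is unsatisfiable, so no cube is learned. Hence $u$ is assigned only by a decision, after all outer variables. By Lemma~\ref{lem:xt}(a), no clause with an inner literal is conflicting or forcing before that decision. Afterwards the trail is never stable, by the assumption on $\psi$. So all inner literals on a trail are propagated and come after $u$.

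Conflict analysis therefore removes all inner literals before it uses an outer pivot, and both premises of a step with an outer pivot are free of inner literals. In particular, clauses with inner literals are derived with inner pivots only. The copies share no existential variable, so the derivation of the empty clause uses only one of them, say $\psi$.

Delete $u$ from this derivation, and let $\mathcal E$ consist of those resolvents on inner pivots that have no inner literal left. The part of the derivation below them is a \Res refutation of $\mathcal E$. All its clauses are resolvents, and $\iota$ performs at most $|\iota|$ resolution steps. Each $E\in\mathcal E$ arises in the analysis of a trail with inner literals, which gives (a). The derivation of $E$ keeps all outer literals of its axioms and resolves away all their inner literals, which gives (b).
\end{proof}

From now on, $n$ denotes the index of a formula family.

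\begin{theorem}\label{thm:decoy}
There are false $\Sigma_3^b$ QCNFs of size $O(n)$ with the XT-property that have \farpr refutations of constant size, while each of their \qcdcl refutations has at least $2^n-1$ trails that are neither \cdcl steps nor local steps.
\end{theorem}
\begin{proof}
Let $X=\{x_1,\ldots,x_n\}$ and $T=\{t_1,\ldots,t_n,y,z\}$. We take $\Twin(\psi)$, where $\psi$ consists of
\[
x_i\vee t_i,\quad\bar x_i\vee t_i\quad(i\in[n]),\qquad\bar t_1\vee\ldots\vee\bar t_n,
\]
and the four clauses $y\vee z$, $y\vee\bar z$, $\bar y\vee z$, $\bar y\vee\bar z$. Unit propagation refutes each $\psi|_\xi$ through the $t_i$. In \farpr we combine the four clauses over $y,z$ in one step, reduce $u$, and finish with a step whose query is the empty clause.

Let $\iota$ be a \qcdcl refutation and take $\mathcal E$ from Lemma~\ref{lem:twin}. None of the four clauses is ever conflicting or forcing. Indeed, before the first such event no other clause mentions $y$ or $z$, and these variables are never decided, so both are unassigned. Thus each set $\chi$ in Lemma~\ref{lem:twin}(b) avoids the four clauses. It must then contain $x_i\vee t_i$ or $\bar x_i\vee t_i$ for every $i$. So each $E\in\mathcal E$ mentions all of $X$. Since $\mathcal E$ is unsatisfiable, Lemma~\ref{lem:twin}(a) shows that every $\xi\in\langle X\rangle$ is contained in a trail that assigns $u$.

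For each $\xi$ take the last such trail. These $2^n$ trails are distinct. Suppose one of them is a \cdcl step or a local step, with segment $\tau$ and block $Y$. If $Y$ is the last block, then $\tau$ assigns $u$ by (C1). If $Y$ is the first block, then the trail is not local for $Y$, as it decides $u$. So (C3) applies, and again $\tau$ assigns $u$. In both cases $\tau$ also contains $\xi$. By (C4) and the choice of the trail, it is the last trail of $\iota$.
\end{proof}

\section{Lower bounds for QCDCL: true formulas and selector variables}\label{sec:limits}

For a true formula with prefix $\forall U\exists T$, a \caqe verification~\cite{BB26} can be given as follows. We list $\alpha_1,\ldots,\alpha_g\in\langle U\rangle$ with pairwise incomparable sets $P(\alpha_h)$, a satisfying assignment of the matrix under each $\alpha_h$, and a \Res refutation of
\begin{equation}\label{eq:absall}
\bigwedge_{r\in[k]}\ \bigwedge_{\ell\in C_r|_U}(\bar\ell\vee\bar b_r)\wedge\bigwedge_{h=1}^g\ \bigvee_{r\notin P(\alpha_h)}b_r .
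\end{equation}
Its size is $2g$. The next separation combines the completion principle of~\cite{JM15a} with the counting argument for cubes from~\cite{Jan17}.

\begin{theorem}\label{thm:true}
The true QCNF
\[
\forall\{u_{ij}:i,j\in[n]\}\ \exists t\cdot\bigwedge_{i=1}^n\Bigl(t\vee\bigvee_{j=1}^n u_{ij}\Bigr)\wedge\bigwedge_{j=1}^n\Bigl(\bar t\vee\bigvee_{i=1}^n\bar u_{ij}\Bigr)
\]
has a \caqe verification of size $4$ whose \Res refutation has size $O(n^2)$. Every \qcdcl verification of it has at least $2^n$ trails that satisfy the matrix.
\end{theorem}
\begin{proof}
The all-zero and all-one assignments leave only the clause $(t)$, respectively $(\bar t)$. Let $b_i$ and $b'_j$ be the selectors of the row and column clauses. Then \eqref{eq:absall} consists of the clauses $\bar u_{ij}\vee\bar b_i$, $u_{ij}\vee\bar b'_j$, $\bigvee_jb'_j$ and $\bigvee_ib_i$. We derive all $\bar b_i\vee\bar b'_j$, then all $\bar b_i$, and then the empty clause.

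A cube that satisfies the matrix omits $t$ or $\bar t$. So it has a literal in every row or in every column. After existential reduction it is purely universal and covers at most a $2^{-n}$ fraction of the universal assignments. All other learned cubes arise from these by resolution, and a resolvent covers only assignments that its premises cover. The empty cube covers everything, so at least $2^n$ cubes are learned from satisfying trails.
\end{proof}

It remains to explain why Corollary~\ref{cor:main} charges for the queries rather than for the abstractions \eqref{eq:abs}. The reason is that selector variables can serve as extension variables. We use two known results. Segerlind, Buss and Impagliazzo~\cite{SBI04} exponentially separate resolution from $\mathsf{Res}(2)$, which operates on $2$-DNFs. Atserias and Bonet~\cite{AB04} translate $\mathsf{Res}(2)$ into resolution with variables for conjunctions of two literals. Together they give the following.

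\begin{theorem}[\cite{SBI04,AB04}]\label{thm:res2}
There are CNFs $H_n$ of size $n^{O(1)}$ that require \Res refutations of size $2^{n^{\Omega(1)}}$, but have \Res refutations of size $n^{O(1)}$ after the following extension. For each pair of literals $p,q$ over distinct variables, add a new variable $z$ and the clauses $\bar p\vee\bar q\vee z$, $\bar z\vee p$ and $\bar z\vee q$.
\end{theorem}

\begin{theorem}\label{thm:selectors}
There are false $\Sigma_3^b$ QCNFs of size $n^{O(1)}$ with the XT-property that have tree-like \caqe refutations of size $n^{O(1)}$, even when all stored \Res refutations are counted, but require refutations of total size $2^{n^{\Omega(1)}}$ in both \qcdcl and \farpr.
\end{theorem}
\begin{proof}
We call CNFs \emph{easy} if they have \Res refutations of size $n^{O(1)}$, and \emph{hard} if they have none of size below $2^{n^{\Omega(1)}}$. For a clause set $\mathcal A$ and a family $\mathcal G$ of subsets of $\mathcal A$, put
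\[
\Disj(\mathcal G):=\Bigl\{\bigvee_{A\in G}A:G\in\mathcal G\Bigr\},\qquad
\Sel(\mathcal A,\mathcal G):=\{A\vee t_A:A\in\mathcal A\}\cup\Bigl\{\bigvee_{A\in G}\bar t_A:G\in\mathcal G\Bigr\},
\]
where the $t_A$ are new variables.

\medskip\noindent\emph{Step 1: selectors as extension variables.}
Introduce a copy $\hat x$ of each variable $x$ of $H_n$, and let $H^+$ be $H_n$ together with the clauses expressing $x\leftrightarrow\hat x$. Let $\mathcal G=\{G_1,\ldots,G_g\}$ consist of the sets $\{C\}$ for $C\in H^+$ and the sets $\{\bar p\vee\bar q,\ (\hat p)\}$ for all ordered pairs of literals $p,q$ over distinct variables of $H_n$. Put $\mathcal A_0:=\bigcup_jG_j$.

The CNF $\Disj(\mathcal G)$ is unsatisfiable and contains no tautologies. It is hard, since identifying each $\hat x$ with $x$ leaves only $H_n$ and tautologies. From $\Sel(\mathcal A_0,\mathcal G)$ we derive $H^+$ directly. For $z:=t_{\bar p\vee\bar q}$ we also derive $\bar z\vee\hat p$ and then $\bar z\vee p$, and likewise $\bar z\vee q$. The clause $\bar p\vee\bar q\vee z$ is an axiom. So $\Sel(\mathcal A_0,\mathcal G)$ is easy by Theorem~\ref{thm:res2}.

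\medskip\noindent\emph{Step 2: few minimal falsified sets.}
A \caqe refutation must list all minimal sets of clauses that an assignment leaves unsatisfied, so we need to keep their number small. Take new variables $e_1,\ldots,e_g$. For $A\in\mathcal A_0$ let $A^*:=A\vee\bigvee\{e_j:A\notin G_j\}$, and let $G_j^*:=\{A^*:A\in G_j\}$.

Consider the decision tree that reads $e_1,e_2,\ldots$ until it finds a true $e_j$. Then, for each of the at most two clauses of $G_j^*$, it reads variables of the clause until its value is known. This tree has polynomially many leaves, which we view as assignments. Let $\zeta$ be the leaf that sets all $e_j$ to $0$. Every other leaf $\lambda$ belongs to some $j$ and satisfies all $A^*\notin G_j^*$. Call $\lambda$ \emph{bad} if it also satisfies a clause of $G_j^*$. Put
\[
\mathcal A:=\{A^*:A\in\mathcal A_0\}\cup\{\neg\lambda:\lambda\text{ is bad}\}.
\]
Distinct leaves contradict each other, so each leaf $\lambda\ne\zeta$ satisfies or falsifies every clause of $\mathcal A$. The falsified set contains $\neg\lambda$ if $\lambda$ is bad, and equals $G_j^*$ otherwise.

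Let $X$ be the set of variables of $\mathcal A$. For $\xi\in\langle X\rangle$ let $f(\xi)\subseteq\mathcal A$ be the set of clauses it falsifies, and let $\mathcal M$ be the family of inclusion-minimal sets $f(\xi)$. Each $G_j^*$ is of the form $f(\xi)$: set $e_j=1$, set all other $e$-variables to $0$, and falsify the clauses of $G_j$. Every $\xi\supseteq\zeta$ falsifies all of some $G_j^*$, because $\Disj(\mathcal G)$ is unsatisfiable. Hence each member of $\mathcal M$ is the falsified set of a leaf $\lambda\ne\zeta$. This has three consequences.
\begin{itemize}
\item $\mathcal M$ has polynomial size, and its members are non-empty.
\item $\Disj(\mathcal M)$ is hard. Indeed, $\zeta$ satisfies $\neg\lambda$ for each bad $\lambda$, so $\Disj(\mathcal M)|_\zeta\subseteq\Disj(\mathcal G)$.
\item $\psi:=\Sel(\mathcal A,\mathcal M)$ is easy. We first derive $\Disj(\mathcal M)$. Each leaf $\lambda\ne\zeta$ falsifies one of its clauses. Resolving along the tree gives a subclause of $e_1\vee\ldots\vee e_{j-1}\vee\bar e_j$ for each $j$, and hence all units $\bar e_j$ or the empty clause. With these units we shorten each $A^*\vee t_{A^*}$ to $A\vee t_{A^*}$. Each $G_j^*$ contains a member of $\mathcal M$. So, up to renaming $t_{A^*}$ as $t_A$, we now have a subclause of every clause of $\Sel(\mathcal A_0,\mathcal G)$.
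\end{itemize}

\noindent\emph{Step 3: the QBF.}
Let $T:=\{t_A:A\in\mathcal A\}$. Every $\xi\in\langle X\rangle$ falsifies all clauses of a member of $\mathcal M$, so $\psi$ meets the conditions of Definition~\ref{def:twin}. Our formula is $\Twin(\psi)$.

The level-$1$ slice of its \caqe refutation has one entry for each pair $(K,K')\in\mathcal M^2$. The assignment $\alpha_h$ falsifies exactly $K$ in the first copy and exactly $K'$ in the second, and $J_h:=P(\alpha_h)$. These sets are pairwise incomparable. The slice below plays $u=0$, and the remaining CNF is refuted by unit resolution.

In the abstraction \eqref{eq:abs}, the clauses without literals over $X\cup X'$ give units $(b_r)$, which we resolve away. This leaves the clauses $A\vee b_A$, their copies, and the clauses $\bigvee_{A\in K}\bar b_A\vee\bigvee_{A\in K'}\bar b'_A$. For each fixed $K'$, the short refutation of $\psi$ derives a subclause of $\bigvee_{A\in K'}\bar b'_A$. Using it once more on the second copy gives the empty clause. The total size is polynomial.

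For the lower bounds, let $\chi\subseteq\psi$ be such that $\{C|_T:C\in\chi\}$ is unsatisfiable. Then $\chi\supseteq\{A\vee t_A:A\in K\}$ for some $K\in\mathcal M$. Otherwise we could satisfy these $T$-parts by setting $t_A=1$ exactly when $A\vee t_A\in\chi$. So $\bigvee_{C\in\chi}C|_X$ has a subclause in $\Disj(\mathcal M)$. By Lemma~\ref{lem:twin}, a \qcdcl refutation $\iota$ therefore yields a \Res refutation of $\Disj(\mathcal M)$ of size at most $|\iota|$.

In a \farpr refutation, each premise of the last step is a set of clauses whose parts over $T\cup T'$ are unsatisfiable. It has passed the reduction of $u$, so it lies in a single copy. The last step thus contains a \Res refutation of weakenings of clauses from two variable-disjoint copies of $\Disj(\mathcal M)$. This gives a refutation of one copy that is no larger. Both lower bounds now follow from the hardness of $\Disj(\mathcal M)$.
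\end{proof}

\section{Conclusion}\label{sec:concl}

On false formulas, quantifier alternation gives the core procedure of CAQE no advantage over QCDCL. Each recursive call costs at most one trail beyond the work for its selector-free SAT query, and with the XT-property this work consists of CDCL steps. Since \caqe does not simulate \qcdcl with cube learning~\cite[Theorem~40]{BB26}, the comparison is strict. Our lower bounds locate three real advantages of clausal abstraction: its treatment of true formulas, its ability to ignore clauses as in \farpr, and its selector variables.

Like all simulations of this kind, ours choose decisions, restarts and learned clauses freely, so they make no prediction for a particular heuristic. Two questions remain. Does the bound of Corollary~\ref{cor:xt} hold, up to a polynomial, for unmodified formulas without the XT-property? And are switch variables still needed if CAQE reuses refinement clauses across calls but does not use failed assumptions?

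\begin{thebibliography}{99}
\bibitem{AB04} A.~Atserias and M.~L. Bonet. On the automatizability of resolution and related propositional proof systems. \emph{Information and Computation} 189(2), 2004.
\bibitem{AFT11} A.~Atserias, J.~K. Fichte and M.~Thurley. Clause-learning algorithms with many restarts and bounded-width resolution. \emph{Journal of Artificial Intelligence Research} 40, 2011.
\bibitem{BB23} O.~Beyersdorff and B.~B\"ohm. Understanding the relative strength of QBF CDCL solvers and QBF resolution. \emph{Logical Methods in Computer Science} 19(2), 2023.
\bibitem{BBgauge} B.~B\"ohm and O.~Beyersdorff. Lower bounds for QCDCL via formula gauge. \emph{Journal of Automated Reasoning} 67, 2023.
\bibitem{BB26} B.~B\"ohm and O.~Beyersdorff. Towards understanding the complexity of CAQE: A proof-theoretic analysis of its core procedure. arXiv:2611.19613, 2026. Conference version in \emph{SAT 2026}.
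\bibitem{BPB24} B.~B\"ohm, T.~Peitl and O.~Beyersdorff. Should decisions in QCDCL follow prefix order? \emph{Journal of Automated Reasoning} 68, 2024.
\bibitem{ES03} N.~E\'en and N.~S\"orensson. Temporal induction by incremental SAT solving. \emph{Electronic Notes in Theoretical Computer Science} 89(4), 2003.
\bibitem{Jan17} M.~Janota. An Achilles' heel of term-resolution. arXiv:1704.01071, 2017.
\bibitem{JM15a} M.~Janota and J.~Marques-Silva. Expansion-based QBF solving versus Q-resolution. \emph{Theoretical Computer Science} 577, 2015.
\bibitem{JM15b} M.~Janota and J.~Marques-Silva. Solving QBF by clause selection. In \emph{IJCAI}, 2015.
\bibitem{PD11} K.~Pipatsrisawat and A.~Darwiche. On the power of clause-learning SAT solvers as resolution engines. \emph{Artificial Intelligence} 175(2), 2011.
\bibitem{RT15} M.~N. Rabe and L.~Tentrup. CAQE: A certifying QBF solver. In \emph{FMCAD}, 2015.
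\bibitem{SBI04} N.~Segerlind, S.~Buss and R.~Impagliazzo. A switching lemma for small restrictions and lower bounds for $k$-DNF resolution. \emph{SIAM Journal on Computing} 33(5), 2004.
\bibitem{Ten17} L.~Tentrup. On expansion and resolution in CEGAR based QBF solving. In \emph{CAV}, 2017. arXiv:1803.09559.
\bibitem{ZM02} L.~Zhang and S.~Malik. Conflict driven learning in a quantified Boolean satisfiability solver. In \emph{ICCAD}, 2002.
\end{thebibliography}

\end{document}
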